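# Two Visits Identify a Longitudinal Variational Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal variational autoencoders (L-VAEs) split a latent trajectory into shared covariate effects and subject-specific random effects, and observe it through a learnt decoder. This split can be interpreted only if the data determine it. Existing guarantees for nonlinear decoders rest on some form of invertibility, which fails for discrete outcomes and for records with fewer measurements than latent dimensions. We prove that the L-VAE prior makes invertibility unnecessary. For almost all length-scales and almost every draw of the shared effects, the distribution of **two visits per subject** determines the decoder, the shared effects, the random-intercept covariance and the length-scales, up to a signed permutation and a shift of the latent coordinates. The decoder may be **any** Markov kernel that is not constant along some latent direction, and this condition is necessary. One visit never suffices, and without shared effects no number of visits suffices in all latent dimensions. We also show that six visits suffice for all length-scales and for correlated intercepts, and we deduce consistency of maximum likelihood.

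## 1 Introduction

A longitudinal study typically follows many subjects and sees each of them a few times. Its purpose is to separate what the population shares, such as the effects of age, sex or disease, from what is particular to a subject. The L-VAE of Ramchandran et al. (2021) performs this separation in the latent space of a deep generative model. Its prior is an additive Gaussian process (GP) with shared components, a random intercept and a subject-specific temporal component.

The decoder, however, is unknown and nonlinear. If a different decoder with different latent effects produced the same records, the fitted decomposition would have no scientific meaning. Ambiguities of this kind are the rule for nonlinear latent variable models (Hyvärinen and Pajunen, 1999). Clinical data make the question harder, since a visit may yield only a few noisy or binary values, from which the latent state cannot be recovered. We ask whether the model is nevertheless determined, and by how many visits.

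**Related work** L-VAE builds on GP-prior VAEs (Casale et al., 2018; Fortuin et al., 2020) and on additive GP regression (Cheng et al., 2019). Ramchandran et al. (2021) support its disentanglement of covariate effects by experiments, while their theorem concerns a variational bound.

Khemakhem et al. (2020) proved identifiability for covariate-dependent priors, assuming an injective decoder and additive noise of known law. Hyvärinen and Morioka (2017) and Hälvä et al. (2021) used temporal dependence instead. The closest result for our prior is due to Hälvä et al. (2021, 2024): independent GP components under invertible, noise-free mixing are identifiable exactly when their kernels are distinct. Wang et al. (2026) treat latent diffusions observed through a diffeomorphism. For mixed-model priors, Letzelter et al. (2026) assume an injective decoder that is either fixed or, following Kivva et al. (2022), piecewise affine.

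Several works relax injectivity. Kivva et al. (2022) identify a mixture prior under a weak form of it. Chen et al. (2024) require the latent state to be a function of a finite window of observations. Cui and Xu (2026) treat binary outputs of generalised linear form as the number of outputs grows. Masry and Cambanis (1980) recover a scalar signal in Gaussian noise through a non-invertible nonlinearity, when the nonlinearity and the covariance are known. Table 1 summarises the assumptions.

**Table 1:** Assumptions in related identifiability results.

| Model | Condition on the decoder | Covers one bit per visit | Reference |
|---|---|---|---|
| iVAE | injective, known additive noise | no | Khemakhem et al. (2020) |
| gp-NICA | invertible, noise-free | no | Hälvä et al. (2024) |
| CaRiNG | invertible from a window of outputs | no | Chen et al. (2024) |
| Latent SDE | diffeomorphism | no | Wang et al. (2026) |
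| LCMM-VAE | injective; fixed or piecewise affine | no | Letzelter et al. (2026) |
| L-VAE | not constant along any direction | yes | This work |

**Contributions**

- We prove that two visits per subject identify the L-VAE, with no injectivity, smoothness or genericity condition on the decoder (Theorem 1). Neither the number of visits nor the condition on the decoder can be improved.
- We cover all remaining length-scales, and correlated intercepts, with six visits (Theorem 2).
- We show that the shared effects are what makes short records sufficient. Without them, $L$ visits can fail in latent dimension $L$ (Proposition 2).
- We obtain consistency of maximum likelihood over all decoders into a finite set (Corollary 1).

## 2 Methods

**Problem setting** Observations take values in a standard Borel space $\mathcal Y$. We first consider subjects with a common covariate profile, such as sex and age at disease onset. Sec. 2.4 combines profiles. A *model* $M=(L,A,B,m,F)$ generates the record of a subject seen at times $t_1<\dots<t_n$ by

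$$
z(t)=m(t)+b+r(t)\in\mathbb R^L,\qquad y_i\mid z\ \sim\ F(\cdot\mid z(t_i))\quad\text{independently}. \tag{1}
$$

The ingredients are as follows.

- The function $m$ is the sum of the shared effects. All subjects see the same realisation, so we treat it as a parameter.
- The random intercept is $b\sim\mathcal N(0,B)$, where $B$ may be singular.
- The coordinates of $r$ are centred GPs, independent of each other and of $b$, with covariances $\exp(-a_l(s-t)^2)$. We call $a_l=1/(2\ell_l^2)>0$ the *rates*, where $\ell_l$ are the length-scales, and put $A=\operatorname{diag}(a_1,\dots,a_L)$.
- The *decoder* $F$ is a Markov kernel from $\mathbb R^L$ to $\mathcal Y$.

In the notation of Ramchandran et al. (2021), $b$ is $f_{\rm ca}(\mathrm{id})$, $r$ is $f_{\rm ca\times se}(\mathrm{id}\times\mathrm{age})$, and $B$ is diagonal. We measure each latent coordinate in units of the standard deviation of $r_l$. The independent latent noise of L-VAE is included in $F$, because it cannot be separated from an arbitrary stochastic decoder.

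We call $M$ and $M'$ *equivalent* if $L=L'$ and there is a map $\gamma(z)=Oz+c$, with $O$ orthogonal, such that

$$
A'=OAO^T,\quad B'=OBO^T,\quad m'=\gamma\circ m,\quad F'(\cdot\mid\gamma z)=F(\cdot\mid z)\ \text{ for a.e. } z .
$$

Equivalent models generate records with the same law. If the rates are distinct, $O$ must be a signed permutation.

We say that $M$ and $M'$ *agree on $n$ visits* if they give $(y_1,\dots,y_n)$ the same law for a set of schedules $(t_1,\dots,t_n)$ of positive Lebesgue measure. These schedules may all lie in an arbitrarily short study window.

### 2.1 Decoders and shared effects

A direction $v\ne0$ is *inert* if, for every $\tau\in\mathbb R$, we have $F(\cdot\mid z+\tau v)=F(\cdot\mid z)$ for a.e. $z$. The decoder is *active* if it has no inert direction. Activity is necessary for identifiability: if $v$ is inert, any curve $\psi(t)v$ can be added to $m$ without changing the law of the records.

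In every model we require $m$ to be real-analytic on $\mathbb R$, with

$$
\sup_{N\ge1}\frac1N\sum_{j=1}^N|m(j)|<\infty. \tag{2}
$$

Finite sums of squared exponential (SE) kernel functions qualify. We call $m$ *typical* if, in addition, the empirical laws $N^{-1}\sum_{j=1}^N\delta_{(m(j+i))_{i\ge0}}$ converge weakly to the law of an ergodic stationary sequence whose one-time marginal has a density on $\mathbb R^L$.

**Proposition 1.** *Under an L-VAE prior with a shared SE component in time of positive scale in each latent coordinate, $m$ is almost surely typical.*

*Proof.* For a fixed profile, the coordinates of $m$ are independent, and each is a constant plus a finite sum of independent stationary SE processes. Condition on the constants. An SE process is a multiple of $e^{-at^2}\sum_j\xi_j(2a)^{j/2}t^j/\sqrt{j!}$ with i.i.d. standard normal $\xi_j$, so it is almost surely entire. The sequence $(m(j))_j$ is stationary and Gaussian with a non-singular marginal. Its covariance tends to zero, so it is ergodic. Birkhoff's theorem gives (2) and the convergence of the empirical laws. ∎

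### 2.2 Identifiability from two visits

**Theorem 1.** *Let $M$ have an active decoder, typical shared effects, diagonal $B$, and rates that are linearly independent over $\mathbb Q$. Let $M'$ be any model with $L'\le L$ that agrees with $M$ on two visits. Then $M'$ is equivalent to $M$, through a signed permutation and a shift.*

The condition on the rates excludes a Lebesgue-null set of length-scales. Neither this set nor the null set of atypical shared effects depends on the decoder. The competitor $M'$ need not be active or typical, and its rates and intercept covariance are unrestricted. If both models satisfy the hypotheses, we may exchange them, so the latent dimension is identified as well.

One visit never suffices, because the law of a single observation does not depend on $A$.

The proof is in Suppl. Secs. 1–5 and has three stages.

1. The law of two visits is a series in the functions $e^{-w(s-t)^2}$, whose coefficients depend on $m(s)$ and $m(t)$. Ergodicity of the shared effects lets us separate the coefficients. This yields a local analytic map $\pi$ between the two latent spaces.
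2. We continue the correlation between the visits analytically until it cancels the random intercept. Each Taylor coefficient of a smoothed decoder is then determined up to an unknown sign.
3. We show that these infinitely many signs cannot conceal a nonlinear $\pi$. This step uses the boundedness of probabilities and Szegő's theorem on power series.

### 2.3 Tied length-scales and correlated intercepts

**Theorem 2.** *Let $M$ have an active decoder and typical shared effects, with arbitrary $A$ and $B$. Every model with $L'\le L$ that agrees with $M$ on six visits is equivalent to $M$.*

Rotations among coordinates with equal length-scales are therefore the only further ambiguity. The proof is in Suppl. Sec. 6.

### 2.4 Covariate effects and missing values

Suppose that profiles $x$ have shared effects $m(x,\cdot)$ and common $A,B,F$, and that Theorem 1 applies to each profile. It gives maps $\gamma_x$. Each $\gamma_x^{-1}\gamma_{\tilde x}$ is a combination of coordinate sign changes and a shift that preserves $F$. If $F$ has no such symmetry other than the identity, then

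$$
m'(x,t)=O\,m(x,t)+c\quad\text{for all }x,t,
$$

with a single signed permutation $O$. Every contrast between profiles or times is then identified up to $O$. The additive components are thus determined exactly as far as they would be if $m$ were observed directly.

Missing values are covered by taking as the output of a visit the pair (mask, observed entries). The mask may depend on the current latent state and on the current unobserved entries, through an unknown mechanism that is the same at all visits. If the resulting decoder is active, the theorems identify $A$, $B$ and $m$, even though values are missing not at random.

### 2.5 Consistent estimation

Let $\mathcal Y$ be finite. Let $\Theta$ consist of the models of dimension $L$ such that:

- $(A,B)$ lies in a fixed compact set of admissible values;
- $m$ extends to an entire function with $|m(\zeta)|\le ce^{c|\zeta|^2}$, and the supremum in (2) is at most $c$;
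- $F$ is any decoder.

The series in the proof of Proposition 1 shows that a prior draw of $m$ satisfies the second condition for all large $c$. We use locally uniform convergence for $m$ and weak\* convergence in $L^\infty$ for $F$.

**Corollary 1.** *Let $M\in\Theta$ satisfy the hypotheses of Theorem 1. Observe $P$ independent subjects twice each, at times drawn from a density independently of the latent variables. Almost surely, as $P\to\infty$, every limit point of the maximum likelihood estimators over $\Theta$ is equivalent to $M$.*

The set $\Theta$ is compact, so the estimators converge to the equivalence class of $M$. The proof is in Suppl. Sec. 7.

## 3 Examples

### 3.1 One bit per visit

Let $\mathcal Y=\{0,1\}$ and $F(1\mid z)=L^{-1}\sum_l(1+e^{-z_l})^{-1}$. This decoder is active, and no non-trivial combination of sign changes and a shift preserves it. Take $L=32$, as in the experiments of Ramchandran et al. (2021). Each subject contributes two bits and two visit times, and the analyst knows nothing about the form of $F$. Under the hypotheses of Theorem 1, the population law still determines $F$, the 32 length-scales, the 32 intercept variances and the 32 shared curves.

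### 3.2 No shared effects

**Proposition 2.** *Let $L\ge2$, $m=0$, $B$ diagonal and the rates distinct. There are two active decoders whose models are inequivalent but agree on $L$ visits.*

*Proof.* Put

$$
F_\pm(1\mid z)=\frac12+\frac{1}{2L+2}\Big(\sum_l\operatorname{sgn}z_l\pm\prod_l\operatorname{sgn}z_l\Big).
$$

Both depend on every sign. An inert direction would make them independent of the signs in its support, so both are active.

Expand $\mathbb E\prod_{i\le n}F_\pm(1\mid z(t_i))$ for $n\le L$. Terms with an even number of full products are the same in both models. Any other term has at most $L-1$ single signs, so some coordinate occurs in it an odd number of times. Its expectation vanishes by the symmetry $z_l\mapsto-z_l$. Hence the models agree on $L$ visits.

An equivalence would have diagonal $O$. Letting $z\to\infty$ inside each orthant removes the shift. The terms of degree one in the signs then force $O=I$, and the full products disagree. ∎

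## 4 Discussion

The components of the L-VAE prior were chosen to describe longitudinal data, but together they also make the model identifiable. The subject-specific component encodes derivatives of the decoder in the dependence between visits. The shared component moves the point at which those derivatives are taken. As a result, two visits suffice in every latent dimension. The model, and hence the posterior of each latent trajectory, is determined even when the trajectory itself cannot be recovered.

The results have limits. The proof uses analytic continuation beyond the study window and gives no rate of convergence. Corollary 1 concerns the exact likelihood and does not cover the amortised variational objective. Finally, we do not know whether six can be replaced by two in Theorem 2.

---

# Supplementary Materials

## 1 Expansion of the law of a record

Fix a countable $\pi$-system of events that contains $\mathcal Y$ and generates its $\sigma$-field. The letter $h$ always ranges over this system. Put

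$$
F_h(z)=F(h\mid z),\qquad G_h=F_h*\mathcal N(0,I),\qquad H_h=F_h*\mathcal N(0,I+B).
$$

Primes denote the corresponding objects of $M'$. We use three standard facts.

- **(F1)** The Gaussian integral of a bounded measurable function is real-analytic in the mean and the non-singular covariance. The functions $G_h,H_h$ are entire, and each of their derivatives is bounded on $\mathbb R^L$. Writing derivatives as integrals against Hermite polynomials and applying Cauchy–Schwarz gives $|\partial^\alpha G_h|\le\sqrt{\alpha!}$.
- **(F2)** Gaussian convolution is injective on $L^\infty$. Thus $v$ is inert if and only if $\partial_vG_h\equiv0$ for all $h$, and likewise with $H_h$. For an active decoder, the common periods of the $G_h$ form a closed subgroup containing no line, hence a discrete set.
- **(F3)** A real-analytic function on a connected open set that vanishes on a set of positive measure vanishes identically.

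Let $\mathcal W$ be the set of non-negative integer combinations of the rates of both models. It has finitely many elements below any bound. A *graph* $\Gamma$ on $n$ vertices consists of events $h_1,\dots,h_n$ and weights $w_{ij}\in\mathcal W$ for $i<j$. For $\mathbf q=(q_1,\dots,q_n)\in(\mathbb R^L)^n$, define

$$
\mathcal D_\Gamma=\prod_{i<j}\ \sum_{\alpha:\,a\cdot\alpha=w_{ij}}\frac{\partial_{q_i}^\alpha\partial_{q_j}^\alpha}{\alpha!},\qquad
Z_\Gamma(\mathbf q)=\mathcal D_\Gamma\prod_iG_{h_i}(q_i),
$$

$$
C_\Gamma(\mathbf q)=\mathbb E\,Z_\Gamma(q_1+b,\dots,q_n+b),\qquad Q_\Gamma(\mathbf t)=\sum_{i<j}w_{ij}(t_i-t_j)^2 .
$$

Each $C_\Gamma$ is bounded and real-analytic by (F1). For two vertices joined with weight $w$, and suppressing the events, we write

$$
C_w=\sum_{a\cdot\alpha=w}\frac{K_\alpha}{\alpha!},\qquad K_\alpha(q_1,q_2)=\mathbb E\big[\partial^\alpha G_{h_1}(q_1+b)\,\partial^\alpha G_{h_2}(q_2+b)\big]. \tag{3}
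$$

Finally, let $\Psi_{\mathbf t}(\mathbf q)=\mathbb E\prod_iF_{h_i}(q_i+b+r(t_i))$. The probability that $y_i\in h_i$ for all $i$ is $\Psi_{\mathbf t}(m(t_1),\dots,m(t_n))$. The next lemma is a form of the Mehler–Kibble expansion (Kibble, 1945).

**Lemma 1.** *Fix $n\ge2$ and the events. If $e^{-a_l(t_i-t_j)^2}<1/(n-1)$ for all $l$ and $i<j$, then, summing over all weights,*

$$
\Psi_{\mathbf t}=\sum_\Gamma e^{-Q_\Gamma(\mathbf t)}C_\Gamma,\qquad\sum_\Gamma e^{-Q_\Gamma(\mathbf t)}\|C_\Gamma\|_\infty<\infty .
$$

*Proof.* Condition on $b$. Treat the correlations $\rho_{ij,l}$ between $r_l(t_i)$ and $r_l(t_j)$ as free variables in the cube $|\rho_{ij,l}|<1/(n-1)$. There the covariance is strictly diagonally dominant, so the expectation is analytic in $\rho$. It satisfies $\partial_{\rho_{ij,l}}=\partial_{q_{i,l}}\partial_{q_{j,l}}$ (Plackett, 1954). Its Taylor coefficient at $\prod_{i<j}\rho_{ij}^{\alpha_{ij}}$ is therefore

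$$
\prod_{i<j}\frac1{\alpha_{ij}!}\ \prod_i\partial^{d_i}G_{h_i}(q_i+b),\qquad d_i=\sum_{j\ne i}\alpha_{ij},\quad \alpha_{ji}=\alpha_{ij}.
$$

The multinomial theorem gives $d_i!\le(n-1)^{|d_i|}\prod_{j\ne i}\alpha_{ij}!$. By (F1), the coefficient is at most $(n-1)^{\sum_{i<j}|\alpha_{ij}|}$ in modulus. The series thus converges absolutely on the cube, uniformly in $\mathbf q$ and $b$. Substitute $\rho_{ij,l}=e^{-a_l(t_i-t_j)^2}$, group the terms by weight and average over $b$. ∎

## 2 Separation of the coefficients

Throughout Secs. 2 and 3, $M$ has an active decoder and typical shared effects, $L'\le L$, and the models agree on $n\ge2$ visits.

**Lemma 2.** *There is a closed set $\Omega\subset\mathbb R^L\times\mathbb R^{L'}$ such that:*

1. *its projection $\Omega_1$ to $\mathbb R^L$ has positive measure;*
2. *each of its points is a limit of $(m(j),m'(j))$ along some integers $j\to\infty$;*
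3. *$C_\Gamma(\mathbf q)=C'_\Gamma(\mathbf q')$ whenever $\Gamma$ has at most $n$ vertices and all $(q_i,q_i')\in\Omega$.*

*Proof.* Adding isolated vertices with the event $\mathcal Y$ does not change $C_\Gamma$, so we consider exactly $n$ vertices. SE Gram matrices at distinct times are non-singular. By (F1) and (F3),

$$
\Psi_{\mathbf t}(m(t_1),\dots,m(t_n))=\Psi'_{\mathbf t}(m'(t_1),\dots,m'(t_n)) \tag{4}
$$

for all real $t_1<\dots<t_n$ and all events.

**A recurrent limit path.** We use the correspondence principle of Furstenberg (1977). Let $\mu=(m,m')$. By (2), the measures $N^{-1}\sum_{j\le N}\delta_{(\mu(j+i))_{i\ge0}}$ are tight. Let $\nu$ be a limit point. It is shift-invariant, and every sequence in its support is a coordinatewise limit of $\mu(j+\cdot)$ along some $j\to\infty$.

The projection of $\nu$ to the first factor is the ergodic law given by typicality. Almost every ergodic component of $\nu$ therefore has that same projection, and is carried by $\operatorname{supp}\nu$. Fix such a component, and let $\Omega$ be the support of its one-time marginal. Properties 1 and 2 follow.

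Apply Birkhoff's theorem to a countable base of open sets. We obtain a path $\eta\in\operatorname{supp}\nu$, with values in $\Omega$, that visits each basic open set meeting $\Omega$ with a positive limiting frequency.

The function $\Psi_{\mathbf t}$ is continuous and depends on $\mathbf t$ only through differences. Hence (4) holds at non-negative integer times with $\eta$ in place of $\mu$. Fix the events and put $D_\Gamma=C_\Gamma-C'_\Gamma$, viewed as a function on $(\mathbb R^{L+L'})^n$. For well-separated times, Lemma 1 gives

$$
\sum_\Gamma e^{-Q_\Gamma(\mathbf t)}D_\Gamma(\eta(t_1),\dots,\eta(t_n))=0. \tag{5}
$$

**The leading term.** The forms $Q_\Gamma$ are distinct, since the coefficient of $t_it_j$ is $-2w_{ij}$. They are countably many, so we can choose $0<\tau_1<\dots<\tau_n$ at which all their values differ. Only finitely many of these values lie below any bound.

Suppose that some $D_\Gamma$ is not identically zero on $\Omega^n$. Among such graphs, let $\Gamma_0$ have the least value $Q_0=Q_{\Gamma_0}(\boldsymbol\tau)$. Let $Q_1>Q_0$ be the next value taken by any graph. Choose basic open sets $W_i$ meeting $\Omega$ with $|D_{\Gamma_0}|\ge\delta>0$ on $\prod_iW_i$.

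Because the visit frequencies are positive, there are integers $t_i=T\tau_i+o(T)$, as $T\to\infty$, with $\eta(t_i)\in W_i$. Fix $\epsilon>0$ with $(1-\epsilon)Q_1>(1+\epsilon)Q_0$. For large $T$ and all $\Gamma$ simultaneously,

$$
(1-\epsilon)T^2Q_\Gamma(\boldsymbol\tau)\le Q_\Gamma(\mathbf t)\le(1+\epsilon)T^2Q_\Gamma(\boldsymbol\tau).
$$

In (5), the terms with $Q_\Gamma(\boldsymbol\tau)<Q_0$ vanish. The term $\Gamma_0$ has modulus at least $\delta e^{-(1+\epsilon)T^2Q_0}$. For a fixed large $T_0$, the remaining terms total at most

$$
e^{-((1-\epsilon)T^2-T_0^2)Q_1}\sum_\Gamma e^{-Q_\Gamma(T_0\boldsymbol\tau)}\|D_\Gamma\|_\infty=O\big(e^{-(1-\epsilon)T^2Q_1}\big).
$$

This contradicts (5) for large $T$. ∎

## 3 Matching the latent spaces

**Lemma 3.** *We have $L'=L$, and $F'$ is active. There are a ball $U$, an analytic diffeomorphism $\pi$ from $U$ onto an open subset of $\mathbb R^L$, and a set $E\subset U$ of positive measure with $(q,\pi q)\in\Omega$ for $q\in E$. For all graphs with at most $n$ vertices and all $q_i\in U$,*

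$$
C_\Gamma(q_1,q_2,\dots)=C'_\Gamma(\pi q_1,\pi q_2,\dots). \tag{6}
$$

*Proof.* Consider the functions $C_w(\cdot,q_2)$, over all weights, all events and all $q_2\in\Omega_1$. We claim that their gradients at $0$ span $\mathbb R^L$.

Suppose that $v$ is orthogonal to all of them. By (F3), this remains true for every $q_2\in\mathbb R^L$. Differentiate along $v$ in $q_2$ at $0$, with $h_1=h_2=h$. By (3), $\mathbb E(\partial_v\partial^\alpha G_h(b))^2=0$ for all $\alpha$. So $\partial_vG_h$ has zero Taylor series at some point and vanishes identically. Activity gives $v=0$.

Choose $L$ of these functions with independent gradients, forming an analytic map $\varphi:\mathbb R^L\to\mathbb R^L$. For each $q_2$ used, choose $q_2'$ with $(q_2,q_2')\in\Omega$. The functions $C'_w(\cdot,q_2')$ form a map $\varphi':\mathbb R^{L'}\to\mathbb R^L$, and $\varphi(q)=\varphi'(q')$ on $\Omega$.

By (F3), $\varphi$ is a local diffeomorphism outside a null set, so preimages of null sets under $\varphi$ are null. By Sard's theorem, the points where $D\varphi'$ has rank below $L$ have a null image. Hence, for almost every $q\in\Omega_1$ and every $(q,q')\in\Omega$, both $D\varphi(q)$ and $D\varphi'(q')$ have rank $L$. This forces $L'=L$. It also shows that $F'$ is active, because $D\varphi'$ annihilates inert directions.

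Near each such pair, the equation $\varphi(q)=\varphi'(q')$ defines the graph of an analytic diffeomorphism over a ball. Countably many of these neighbourhoods cover all such pairs. One of them therefore gives a set $E$ of positive measure. Lemma 2 gives (6) for $q_i\in E$. Applying (F3) in one variable at a time extends it to $U$. ∎

The next lemma reduces both theorems to a statement about $\pi$.

**Lemma 4.** *If $\pi q=Oq+c$, with $O$ orthogonal and $A'O=OA$, then $M'$ is equivalent to $M$.*

*Proof.* Replacing $M'$ by an equivalent model, we may assume that $\pi$ is the identity and $A'=A$. By (F3), equation (6) then holds on the whole space.

**Intercept and decoder.** Graphs with one vertex give $H_h=H'_h$. The Fourier transform of $C_0$ is $e^{-\xi^TB\eta}\,\hat H_{h_1}(\xi)\otimes\hat H_{h_2}(\eta)$, as a distribution on compactly supported test functions. Thus

$$
\big(e^{-\xi^TB\eta}-e^{-\xi^TB'\eta}\big)\,\hat H_{h_1}\otimes\hat H_{h_2}=0 .
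$$

The bracket equals $\xi^T(B'-B)\eta$ times a smooth positive function. Dividing by that function and inverting the transform gives

$$
\nabla H_{h_1}(q_1)^T(B'-B)\nabla H_{h_2}(q_2)\equiv0 .
$$

These gradients span $\mathbb R^L$ by activity, so $B'=B$. Then $F'=F$ almost everywhere by (F2).

**Shared effects.** Fix $h$, and define the random vector $J_w(q)=(\partial^\alpha G_h(q+b)/\sqrt{\alpha!})_{a\cdot\alpha=w}$. Then $C_w(q_1,q_2)=\langle J_w(q_1),J_w(q_2)\rangle$ in $L^2$. By (4) and Lemma 1, for all $s<t$,

$$
\sum_we^{-w(t-s)^2}\big[\langle J_w(m(s)),J_w(m(t))\rangle-\langle J_w(m'(s)),J_w(m'(t))\rangle\big]=0 .
$$

We prove $J_w\circ m=J_w\circ m'$ by induction on $w\in\mathcal W$. By the induction hypothesis, the terms of smaller weight vanish. Fix $s$ and $q\in E$. Multiply by $e^{w(t-s)^2}$, and let $t\to\infty$ along integers with $(m(t),m'(t))\to(q,q)$. Dominated convergence removes the terms of larger weight and leaves

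$$
\langle J_w(m(s))-J_w(m'(s)),\,J_w(q)\rangle=0 .
$$

By (F3), this holds for all $q$. Taking $q=m(s)$ and $q=m'(s)$ and subtracting completes the induction.

For each $s$ and almost every $b$, the Taylor series of $G_h$ at $m(s)+b$ and at $m'(s)+b$ therefore coincide. So $m'(s)-m(s)$ is a common period of the $G_h$. By (F2) and continuity, it does not depend on $s$. Translation by this period preserves $F$ and is the required equivalence. ∎

## 4 Rigidity under unknown signs

We use the following result.

**Szegő's theorem** (Szegő, 1922). *Suppose that the coefficients of a power series take finitely many values, and that its sum continues holomorphically across some arc of the unit circle. Then the coefficients are eventually periodic.*

**Lemma 5.** *Let $f$ and $g=(g_1,\dots,g_L)$ be entire functions of one variable that are real and bounded on $\mathbb R$, with $f$ non-constant. Let $V$ be a real-analytic map from an interval to $\mathbb R^L$, and let $s_n\in\{\pm1\}$. Suppose that on this interval*

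$$
V\cdot g^{(n)}=s_nf^{(n)}\qquad(n\ge0). \tag{7}
$$

*Then $s_{n+2}=s_n$ for all $n\ge1$.*

*Proof.* For each $t$ in the interval, the function

$$
W(t,u)=\sum_ns_nf^{(n)}(t)\frac{u^n}{n!}=V(t)\cdot g(t+u)
$$

is bounded in $u\in\mathbb R$.

**Case 1: $s_n=s_\infty$ for all large $n$.** Then $W(t,u)-s_\infty f(t+u)$ is a bounded polynomial in $u$. Hence $(s_n-s_\infty)f^{(n)}(t)=0$ for $n\ge1$. No derivative of a bounded non-constant entire function vanishes on an interval, so $s_n=s_\infty$ for $n\ge1$.

**Case 2: $(s_n)$ is not eventually constant.** Put $(\Delta s)_n=s_n-s_{n+1}$. Differentiating (7) repeatedly gives

$$
V^{(j)}\cdot g^{(n)}=(\Delta^js)_n\,f^{(n+j)} .
$$

The vectors $V^{(1)},\dots,V^{(L+1)}$ are linearly dependent over the field of meromorphic functions. On a subinterval we therefore have $V^{(d)}=\sum_{j<d}c_jV^{(j)}$, for some $d\ge1$ and analytic functions $c_j$. Consequently $\phi=f^{(n)}$ solves

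$$
(\Delta^ds)_n\,\phi^{(d)}=\sum_{j<d}c_j\,(\Delta^js)_n\,\phi^{(j)} . \tag{8}
$$

This equation depends on $n$ only through the pattern $(s_n,\dots,s_{n+d})$. Moreover, $(\Delta^ds)_n\ne0$ infinitely often, since otherwise $s_n$ would eventually be a bounded polynomial in $n$. So one pattern with non-zero leading coefficient in (8) occurs infinitely often.

Infinitely many derivatives of $f$ thus lie in a single $d$-dimensional solution space. It follows that $f$ satisfies a non-trivial linear differential equation with constant coefficients. Being bounded, it is a finite sum $f(t)=\sum_j\kappa_je^{i\omega_jt}$, with distinct real $\omega_j$ and $\kappa_j\neq0$. Some $\omega_j$ is non-zero.

Let $\mathcal E(z)=\sum_ns_nz^n/n!$. Then $W(t,u)=\sum_j\kappa_je^{i\omega_jt}\mathcal E(i\omega_ju)$. The exponentials are linearly independent on the interval, so each $\mathcal E(i\omega_j\,\cdot)$ is a linear combination of finitely many $W(t,\cdot)$. Hence $\mathcal E$ is bounded on the imaginary axis.

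Let $S(z)=\sum_ns_nz^n$. For $\operatorname{Re}p>1$,

$$
\int_0^\infty \mathcal E(iu)e^{-pu}\,du=p^{-1}S(i/p).
$$

The left side is holomorphic for $\operatorname{Re}p>0$. So $S$ continues to the upper half-plane and, having real coefficients, also to the lower one. By Szegő's theorem, $(s_n)$ is eventually periodic. Thus $S$ is rational with simple poles at roots of unity, and these can only be $\pm1$.

It follows that $s_n=c_++c_-(-1)^n$ for large $n$. The polynomial $\mathcal E(iu)-c_+e^{iu}-c_-e^{-iu}$ is bounded, hence constant. The formula for $s_n$ therefore holds for every $n\ge1$. ∎

**Lemma 6.** *Let $u$ be smooth and bounded on $\mathbb R^L$, with every derivative bounded, and let $c,v,e\in\mathbb R^L$. If $(\partial_c+\partial_v\partial_e)u=0$, then $\partial_v\partial_eu=0$. Also, $\partial_v^Nu=0$ implies $\partial_vu=0$.*

*Proof.* The second statement holds because a bounded polynomial on a line is constant.

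For the first, the symbol $i\,c\cdot\xi-(v\cdot\xi)(e\cdot\xi)$ vanishes on $\operatorname{supp}\hat u$, and so does its real part. The tempered distribution $\hat u$ has finite order, so it is annihilated by a power of this real part. Thus $\partial_v^N\partial_e^Nu=0$ for some $N$. Now apply the second statement twice. ∎

**Lemma 7.** *Let $F$ be active, let $V$ be a real-analytic vector field on a ball $U$, and fix $l$. Suppose that there are signs $s(\alpha)\in\{\pm1\}$ with*

$$
V\cdot\nabla\partial^\alpha H_h=s(\alpha)\,\partial_l\partial^\alpha H_h\quad\text{on }U,\ \text{for all }\alpha\text{ and }h. \tag{9}
$$

*Then $V\equiv s(0)e_l$.*

*Proof.* Write $H$ for the family $(H_h)$. Fix a coordinate $k$ and a point $q_0\in U$, and put $v=\partial_kV(q_0)$. We show that $v=0$.

**Step 1.** Let $\beta$ be a multi-index with $\beta_k=0$, and suppose that $\partial_k\partial_l\partial^\beta H\not\equiv0$. For some $h$ and some line through $U$ in direction $e_k$, the restriction $f$ of $\partial_l\partial^\beta H_h$ is non-constant. Apply Lemma 5 on this line, with $g=\nabla\partial^\beta H_h$ and $s_n=s(\beta+ne_k)$. It shows that for every $\alpha=\beta+ne_k$,

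$$
\big(s(\alpha+e_k)-s(\alpha+3e_k)\big)\,\partial_k^3\partial_l\partial^\alpha H\equiv0 . \tag{10}
$$

If $\partial_k\partial_l\partial^\beta H\equiv0$, then (10) is trivial. So (10) holds for all $\alpha$.

**Step 2.** By (9) and (10), $\partial_k^2(V\cdot\nabla\partial_k\partial^\alpha H)=V\cdot\nabla\partial_k^3\partial^\alpha H$. The Leibniz rule gives

$$
(\partial_k^2V)\cdot\nabla\partial_k\partial^\alpha H+2(\partial_kV)\cdot\nabla\partial_k^2\partial^\alpha H=0\quad\text{on }U.
$$

Evaluate at $q_0$ and put $c=\partial_k^2V(q_0)$. Since $\alpha$ is arbitrary, the entire function $(\partial_c+2\partial_v\partial_k)\partial_kH$ has zero Taylor series at $q_0$, and so vanishes identically. Lemma 6 gives $\partial_v\partial_k^2H\equiv0$, and then

$$
\partial_v\partial_kH\equiv0. \tag{11}
$$

**Step 3.** Differentiate (9) in direction $e_k$ and subtract (9) for $\alpha+e_k$:

$$
(\partial_kV)\cdot\nabla\partial^\alpha H=\big(s(\alpha)-s(\alpha+e_k)\big)\,\partial_k\partial_l\partial^\alpha H .
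$$

Apply $\partial_v$. By (11), the right side vanishes. Evaluating at $q_0$ for all $\alpha$, as in Step 2, gives $(\partial_{\tilde c}+\partial_v^2)H\equiv0$ with $\tilde c=\partial_v\partial_kV(q_0)$. Lemma 6 yields $\partial_vH\equiv0$, so $v=0$ by activity.

Since $k$ and $q_0$ were arbitrary, $V$ is constant. Equation (9) with $\alpha=0$ now says that $H$ is constant along $V-s(0)e_l$. By activity, this vector is zero. ∎

Boundedness is essential here. The unbounded function $H=q_2+\psi(q_1)$ satisfies (9) with $l=1$ and the non-constant field $V=(-1,\,2\psi'(q_1))$.

## 5 Proof of Theorem 1

Take $\pi$ and $U$ from Lemma 3, with $n=2$.

**The rates.** Let $\mathcal S$ be the set of $w>0$ for which $C_w$ is not identically zero on $U^2$ for some events. Setting $q_1=q_2$ and $h_1=h_2$ in (3) shows that

$$
\mathcal S=\{a\cdot\alpha:\ \alpha\ne0,\ \partial^\alpha G_h\not\equiv0\text{ for some }h\}.
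$$

By (6), and since $\pi(U)$ is open, $\mathcal S$ has the same description in terms of $M'$.

Call an element of $\mathcal S$ indecomposable if it is not a sum of two elements of $\mathcal S$. Each $a_l$ belongs to $\mathcal S$ by activity, and is indecomposable by rational independence.

On the other hand, suppose that $\partial^\alpha G'_h\not\equiv0$ with $|\alpha|\ge2$ and $\alpha_k\ge1$. Then $a'\cdot\alpha=a'_k+a'\cdot(\alpha-e_k)$ is decomposable. So every indecomposable element is a rate of $M'$.

The $L$ distinct numbers $a_l$ are therefore exactly the rates of $M'$. After permuting its coordinates, $A'=A$. Each weight now arises from at most one $\alpha$, so (6) becomes

$$
K_\alpha(q_1,q_2)=K'_\alpha(\pi q_1,\pi q_2)\qquad\text{for all }\alpha. \tag{12}
$$

**A differential identity in $M$.** Let $V_l=(D\pi)^{-1}e_l$ and

$$
\mathcal T_l=(V_l(q_1)\cdot\nabla_{q_1})(V_l(q_2)\cdot\nabla_{q_2})-\partial_{q_{1,l}}\partial_{q_{2,l}} .
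$$

In each model, $K_{\alpha+e_l}=\partial_{q_{1,l}}\partial_{q_{2,l}}K_\alpha$. The chain rule and (12) thus give $\mathcal T_lK_\alpha=0$ on $U^2$ for every $\alpha$.

**Cancelling the intercept.** For $\rho\in\mathbb R^L$, let

$$
K(q_1,q_2;\rho)=\mathbb E\big[F_{h_1}(q_1+\zeta_1)F_{h_2}(q_2+\zeta_2)\big].
$$

Here $\zeta_1,\zeta_2$ are jointly Gaussian and centred, each has covariance $I+B$, and their cross-covariance is $B+\operatorname{diag}\rho$. Since $B$ is diagonal, the joint covariance is non-singular on the box $-1-2B_{ll}<\rho_l<1$. So $K$ is analytic there.

The box contains $0$ and $\rho^*=(-B_{ll})_l$. At $\rho^*$ the two vectors are independent. Plackett's identity gives

$$
\partial_\rho^\alpha K\big|_{\rho=0}=K_\alpha,\qquad
\partial_\rho^\alpha K\big|_{\rho=\rho^*}=\partial^\alpha H_{h_1}(q_1)\,\partial^\alpha H_{h_2}(q_2).
$$

For $q_1,q_2\in U$, the function $\rho\mapsto\mathcal T_lK$ has zero Taylor series at $0$, so it vanishes on the box. Its Taylor coefficients at $\rho^*$ give

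$$
(V_l\cdot\nabla\partial^\alpha H_{h_1})(q_1)\,(V_l\cdot\nabla\partial^\alpha H_{h_2})(q_2)=\partial_l\partial^\alpha H_{h_1}(q_1)\,\partial_l\partial^\alpha H_{h_2}(q_2).
$$

Two real functions of $(h,q)$ with the same tensor square agree up to one global sign. Hence $V_l$ satisfies (9).

By Lemma 7, $V_l\equiv\pm e_l$ for every $l$. So $D\pi$ is a constant diagonal matrix of signs, and Lemma 4 completes the proof. ∎

## 6 Proof of Theorem 2

Take $\pi$ and $U$ from Lemma 3, with $n=6$. The values $Z_\Gamma$ resemble partition functions of edge-colouring models, and our use of squares and Gram matrices is in the spirit of Szegedy (2007).

**Fixing the intercept.** Let $\Gamma$ have at most three vertices, and let $\Gamma^\circ$ be the same graph with all weights zero. For $\beta\in\mathbb R^L$, put

$$
R_\Gamma(\mathbf q;\beta)=Z'_\Gamma(\pi\mathbf q+\beta)-\mathcal D_\Gamma\big[Z'_{\Gamma^\circ}(\pi\mathbf q+\beta)\big].
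$$

Here $\pi\mathbf q+\beta=(\pi q_i+\beta)_i$, and $\mathcal D_\Gamma$ is the operator of $M$, acting on $\mathbf q$.

The function $Z'$ is multiplicative over disjoint unions of graphs, and its derivatives are bounded. We may thus exchange derivatives with the expectation and apply (6) to graphs with at most six vertices:

$$
\mathbb E\big[R_\Gamma(\mathbf q;b')R_\Gamma(\mathbf p;b')\big]
=\big(C_{\Gamma\sqcup\Gamma}-\mathcal D_\Gamma^{\mathbf q}C_{\Gamma^\circ\sqcup\Gamma}-\mathcal D_\Gamma^{\mathbf p}C_{\Gamma\sqcup\Gamma^\circ}+\mathcal D_\Gamma^{\mathbf q}\mathcal D_\Gamma^{\mathbf p}C_{\Gamma^\circ\sqcup\Gamma^\circ}\big)(\mathbf q,\mathbf p).
$$

The right side is zero, because $Z_\Gamma=\mathcal D_\Gamma Z_{\Gamma^\circ}$. Taking $\mathbf p=\mathbf q$ shows that $R_\Gamma(\mathbf q;b')=0$ almost surely.

There are countably many graphs, and $R_\Gamma$ is continuous. So a single $\beta$ satisfies $R_\Gamma(\cdot\,;\beta)\equiv0$ for all of them. Set $f_h(q)=G'_h(\pi q+\beta)$. For every graph with at most three vertices,

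$$
\mathcal D_\Gamma\prod_if_{h_i}(q_i)=Z'_\Gamma(\pi\mathbf q+\beta). \tag{13}
$$

**Two algebras of derivatives.** Give the monomial $\xi^\alpha\in\mathbb R[\xi_1,\dots,\xi_L]$ the weight $a\cdot\alpha$, and declare the $\xi^\alpha/\sqrt{\alpha!}$ orthonormal. Let $\mathcal P_w$ be the finite-dimensional space of weight $w$, and put

$$
I_w=\{p\in\mathcal P_w:\ p(\partial)f_h\equiv0\text{ for all }h\},\qquad\mathcal A_w=\mathcal P_w/I_w\cong I_w^\perp .
$$

The sum of the $I_w$ is an ideal, so $\mathcal A=\bigoplus_w\mathcal A_w$ is a graded algebra.

The functionals $\lambda_{h,q}(p)=p(\partial)f_h(q)$, for $q\in U$, separate the points of each $\mathcal A_w$. Their representing vectors

$$
j_w(h,q)=\sum_{a\cdot\alpha=w}\partial^\alpha f_h(q)\,\frac{\xi^\alpha}{\alpha!}
$$

therefore span $\mathcal A_w$.

Define $\mathcal A'$, $\lambda'_{h,q}$ and $j'_w(h,q)$ in the same way from the rates $a'$ and the functions $G'_h$, evaluated at $\pi q+\beta$. These points fill an open set, so the $j'_w(h,q)$ span $\mathcal A'_w$.

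For two vertices, (13) says that the $j_w$ and the $j'_w$ have the same Gram matrix. There is thus a weight-preserving isometric bijection $T:\mathcal A\to\mathcal A'$ with $Tj_w=j'_w$ and $\lambda'_{h,q}\circ T=\lambda_{h,q}$. The event $\mathcal Y$ gives $T1=1$.

For a path on three vertices with weights $w$ and $\tilde w$, equation (13) says that

$$
\lambda_{h,q}\big(j_w(h_1,q_1)\,j_{\tilde w}(h_3,q_3)\big)=\lambda'_{h,q}\big(j'_w(h_1,q_1)\,j'_{\tilde w}(h_3,q_3)\big).
$$

By spanning and separation, $T(p\tilde p)=Tp\,T\tilde p$. So $T$ is an isomorphism of algebras.

**Recovering the linear structure.** The image of $\sum_{a\cdot\alpha=w}\xi^\alpha\otimes\xi^\alpha/\alpha!$ in $\mathcal A_w\otimes\mathcal A_w$ is $\sum_ee\otimes e$, summed over any orthonormal basis of $\mathcal A_w$. So $T\otimes T$ maps it to its primed counterpart.

Summed formally over $w$, these tensors equal $\exp(\sum_l\xi_l\otimes\xi_l)$. Since $T\otimes T$ is multiplicative, we may take formal logarithms, which involve only finitely many terms of each weight. For every $w>0$ we obtain

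$$
\sum_{l:\,a_l=w}T\xi_l\otimes T\xi_l=\sum_{k:\,a'_k=w}\xi'_k\otimes\xi'_k .
$$

A linear functional that annihilates the $\xi'_k$ on the right annihilates each $T\xi_l$ on the left, since a sum of real squares then vanishes. Hence $T\xi_l=\sum_kO_{kl}\xi'_k$, with $O_{kl}=0$ unless $a'_k=a_l$.

The $\xi'_k$ are linearly independent in $\mathcal A'$, because $F'$ is active. Substitution therefore gives $OO^T=I$. Thus $O$ is orthogonal and $A'O=OA$.

Apply $\lambda'_{h,q}\circ T=\lambda_{h,q}$ to powers of linear forms and sum the Taylor series. By (F3), for every $q\in U$,

$$
f_h(u)=G'_h\big(\pi q+\beta+O(u-q)\big)\qquad(u\in U).
$$

The left side does not depend on $q$. So any two values of $\pi q-Oq$ differ by a common period of the $G'_h$. By (F2) and continuity, $\pi q-Oq$ is constant. Lemma 4 completes the proof. ∎

## 7 Proof of Corollary 1

The set $\Theta$ is compact and metrisable, by the theorems of Montel and Banach–Alaoglu. For $s<t$, the likelihood of one subject is

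$$
p_\theta(y_1,y_2\mid s,t)=\iint F(y_1\mid z_1)F(y_2\mid z_2)\,\phi_{\theta,s,t}(z_1,z_2)\,dz_1\,dz_2,
$$

where $\phi_{\theta,s,t}$ is a non-singular Gaussian density. This density is $L^1$-continuous in $\theta$. Bounded weak\* convergence of $F$ implies weak\* convergence of $F\otimes F$, because product functions span a dense subspace of $L^1$. So $p_\theta$ is continuous in $\theta$. Also $\log p_\theta\le0$, and $\mathbb E\log p_M\ge-2\log|\mathcal Y|$.

We follow Wald (1949). Suppose that $\theta$ is not equivalent to $M$. By Theorem 1, the two laws differ for almost every $(s,t)$, so $\mathbb E\log p_\theta<\mathbb E\log p_M$. By monotone convergence, $\theta$ has a neighbourhood $N$ with

$$
\mathbb E\sup_{\tilde\theta\in N}\log p_{\tilde\theta}<\mathbb E\log p_M .
$$

The complement of any open neighbourhood of the equivalence class of $M$ is compact, so finitely many such sets $N$ cover it. By the strong law of large numbers, almost surely none of them contains a maximiser once $P$ is large. The equivalence class is closed in $\Theta$, since every point outside it has such a neighbourhood $N$. It therefore contains every limit point of the estimators. ∎
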